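\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\HA}{\cH_{\mathrm A}}
\newcommand{\HB}{\cH_{\mathrm B}}
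\newcommand{\HR}{\cH_{\mathrm R}}
\newcommand{\Hanc}{\cH_{\mathrm{anc}}}
\newcommand{\perm}{\mathtt{p}}
\newcommand{\kett}[1]{|#1\rangle\!\rangle}
\newcommand{\bbra}[1]{\langle\!\langle#1|}

\title{Quantum channel tomography: a short proof\\ of the optimal bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does learning a quantum channel to error $\eps$ cost $1/\eps$ in some dimensions and $1/\eps^2$ in others? For input dimension $d_1$, output dimension $d_2$ and Kraus rank at most $r$, Chen, Girardi, Oufkir, Yu and Zhang showed that the answer is governed by $\tau=rd_2/d_1$. We give a short, self-contained proof of their theorem, including its later sharpening by He, Li and Yang. In both the diamond norm and the Choi trace norm, the query complexity is
\begin{itemize}
\item $\Theta(rd_1d_2/\eps)$ when $\tau=1$, and
\item $\Theta(rd_1d_2/\eps^2)$ when $\tau\ge 1+\Omega(1)$.
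\end{itemize}
Both lower bounds come from one application of Cauchy's estimate and one packing by sign matrices. The $1/\eps$ upper bound comes from an explicit polynomial, for which the eigenvalues of the error become independent after conditioning. The proof uses no quantum combs, Young diagrams, Weingarten calculus or concentration of Haar measure.
\end{abstract}

\section{Introduction}

In quantum channel tomography, a learner queries an unknown channel and must return, with probability at least $2/3$, a description that is accurate to error $\eps$. The channel has input dimension $d_1$, output dimension $d_2$ and Kraus rank at most $r$. The number of queries required is now known.
\begin{itemize}
\item For states ($d_1=1$) it is $\Theta(rd_2/\eps^2)$~\cite{OW16,SSW25}, and for $d$-dimensional unitaries it is $\Theta(d^2/\eps)$~\cite{HKOT23}.
\item Chen, Girardi, Oufkir, Yu and Zhang~\cite{CGO26} explained this contrast through the \emph{dilation rate} $\tau=rd_2/d_1\ge1$. They proved Heisenberg scaling $1/\eps$ at $\tau=1$ and classical scaling $1/\eps^2$ for $\tau\ge1+\Omega(1)$.
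\item He, Li and Yang~\cite{HLY26} removed a remaining factor $\sqrt{d_1}$ in the diamond norm at $\tau=1$. Chen and Oufkir~\cite{CO26b} settled the range $1<\tau<1+o(1)$.
\end{itemize}
The proofs are long. The lower bounds of~\cite{CGO26} need two discrimination theorems and four packing constructions. The upper bounds rest on computations with irreducible representations. This suggests the following question.

\begin{question}
Is there a short proof of the Heisenberg-to-classical transition, with the optimal dependence on every parameter, from textbook facts alone?
\end{question}

\subsection{Our results}

We give such a proof. Throughout, $d_2\ge2$ and $d_1/d_2\le r\le d_1d_2$. This excludes nothing of interest: there is only one channel when $d_2=1$, and every Kraus rank lies in the stated range.

\begin{theorem}[Boundary and away-from-boundary regimes]\label{thm:main}
For error $\eps$ in either the diamond norm or the Choi trace norm, the query complexity of channel tomography satisfies the following bounds, with absolute implied constants.
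\begin{itemize}
\item If $\tau=1$, it is $\Theta(rd_1d_2/\eps)$.
\item If $\tau\ge1+c$ with $c\in(0,1]$, it is $O(rd_1d_2/\eps^2)$ and $\Omega(c^5rd_1d_2/\eps^2)$.
\end{itemize}
The upper bounds hold for all $\eps\in(0,1]$ and use parallel queries. The lower bounds hold against adaptive coherent algorithms whenever $\eps\le2\cdot10^{-9}c^2$, where we put $c=1$ if $\tau=1$.
\end{theorem}

This contains the main theorem of~\cite[Theorem 1.2]{CGO26}. Their diamond norm bound $O(\min\{rd_1^{1.5}d_2/\eps,\,rd_1d_2/\eps^2\})$ at $\tau=1$ is replaced by the optimal bound of~\cite{HLY26}. Our lower bounds cover the range of $\eps$ in the formal statements of~\cite{CGO26}, and do not need their assumption that $rd_1d_2$ is large. The contribution of this paper is the proof, which Table~\ref{tab} compares with earlier ones.

\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{@{}lXX@{}}
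\toprule
Step & Earlier proofs & This paper\\
\midrule
Discrimination & Combs and Haar averages, with one theorem for each scaling~\cite{CGO26} & Cauchy's estimate, once for both scalings\\[3pt]
Packing & Four families, fourth moments by Weingarten calculus, Haar concentration~\cite{CGO26} & One center, sign matrices, and $\|Z\|_1\ge\|Z\|_F^2/\|Z\|$\\[3pt]
Removing the dilation & Testers built block by block in the Schur basis~\cite{CGO26} & Pulling a measurement back along a homomorphism\\[3pt]
$1/\eps$ algorithm & Sine weights on Young diagrams~\cite{YRC20}, a fermionic ground state~\cite{HLY26}, or determinant windows and a moment bound~\cite{SH26} & One product formula and a union bound\\
\bottomrule
\end{tabularx}
\caption{The main steps in the proof of Theorem~\ref{thm:main}.}\label{tab}
\end{table}

\subsection{Overview of techniques}

\paragraph{Upper bounds.}
As in~\cite{CGO26}, we first learn a Stinespring dilation and then show that its ancillas were not needed. On a symmetric state, permuting the ancillas has the same effect as applying the inverse permutation to the other registers. An invariant measurement can therefore be moved off the ancillas.

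When $\tau=1$ the dilation is a unitary. With $n$ parallel queries, one can give the error of the estimate the density $|f|^2$, for any normalized homogeneous polynomial $f$ of degree $n$. We choose a polynomial that turns the repulsion $\prod_{i<j}|z_i-z_j|^2$ between eigenvalues into $\prod_{i<j}|z_i^q-z_j^q|^2$, where $q=\Theta(1/\eps)$. Given their $q$-th powers, the eigenvalues are then independent, and a union bound places all of them near $1$.

\paragraph{Lower bounds.}
The final state of an algorithm is a polynomial in the dilation $V$. We expand it around a center $V_0$. If $\|V_0^\dag V-I\|\le\eta$, Cauchy's estimate shows that terms of degree much larger than $n\eta$ are negligible. The other terms span too small a space to distinguish $e^{\Omega(rd_1d_2)}$ isometries, unless $n=\Omega(rd_1d_2/\eta)$.

We obtain that many $\eps$-separated channels by rotating $V_0$ through an angle $O(\eps)$, so $\eta=O(\eps)$. Away from the boundary there is room to rotate out of the image of $V_0$. The first-order term of $V_0^\dag V-I$ then vanishes and $\eta=O(\eps^2)$. This accounts for the phase transition.

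\subsection{Related work}

\paragraph{Dilations and purifications.}
Theorem~\ref{thm:local} is a form of the local test of~\cite{CGO26}, which extends~\cite{CWZ24}. Its counterparts for states are random purification~\cite{TWZ25}, applied to tomography in~\cite{PSTW25}, and random dilation~\cite{GMZ25,YNU25}. Short treatments of random purification appear in~\cite{GML25,WW25}. Our use of operator algebras is close in spirit to~\cite{WW25}.

\paragraph{Isometry and unitary tomography.}
Our $1/\eps^2$ algorithm is essentially that of Mele and Bittel~\cite{MB25}. We use a Gaussian form of Hayashi's measurement~\cite{Hay98}, and round by the polar decomposition as in~\cite{CGO26,YOPG26}. Lemma~\ref{lem:cov} restates the standard covariant scheme~\cite{CDS05}. For Heisenberg scaling, \cite{CGO26} invokes~\cite{YRC20}. Parallel algorithms for the diamond norm were later found in~\cite{HLY26,SH26} and, up to a logarithm, in~\cite{SZ26}. We share with~\cite{HLY26} the reduction to the eigenvalues of the error, and their constant is better than ours. To our knowledge, the conditioning argument of Section~\ref{sec:heis} is new.

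\paragraph{Lower bounds.}
From~\cite{CGO26} we keep the plan of packing followed by discrimination, the expansion in a perturbation, and the use of orthogonal images to force classical scaling. Our center extends their row-major center to all ranks; well-conditioned centers also appear in~\cite{CO26a,CO26b}. Bounding a success probability by the dimension of a space of polynomials goes back to~\cite{FGGS99}, and such bounds are used for unitaries and channels in~\cite{BMQ22,HKOT23,GMZ25}. The role of $V_0^\dag(V-V_0)$ is familiar from metrology~\cite{FI08}. What we add is the Cauchy estimate, which makes the dimension count sensitive to $\eps$, and a packing that needs no moment computations.

\subsection{Discussion}
Taking $c=\min\{\tau-1,1\}$ in Theorem~\ref{thm:main} rules out Heisenberg scaling for every $\tau>1$. Remark~\ref{rem:near} shows that the method also recovers the near-boundary lower bounds of~\cite{CGO26}. We do not obtain the sharp dependence on $\tau-1$ proved in~\cite{CO26b}, and we do not address gate complexity.

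\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and states the facts we quote. Section~\ref{sec:local} reduces the upper bounds to isometry tomography, which is carried out in Section~\ref{sec:iso}. Sections~\ref{sec:hard} and~\ref{sec:pack} give the discrimination bound and the packing, and Section~\ref{sec:lower} combines them.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$. We write $\kett{X}=\sum_{i,j}X_{ij}|i\rangle|j\rangle$. A permutation $\pi$ acts on an $n$-fold tensor power by $\perm(\pi)$, and $\Sym^n$ denotes the symmetric subspace. Integrals over the unitary group $\U_d$ use the Haar probability measure. We set
\[
\HA=\C^{d_1},\qquad \HB=\C^{d_2},\qquad \Hanc=\C^r,\qquad D=rd_2,\qquad N=rd_1d_2 .
\]

\subsection{Quantum channels}
An \emph{isometry} means a $D\times d_1$ matrix $V:\HA\to\HB\otimes\Hanc$ with $V^\dag V=I$. The channels of Kraus rank at most $r$ are exactly the maps $\cE_V(\rho)=\tr_{\mathrm{anc}}(V\rho V^\dag)$, and $V$ is called a dilation of $\cE_V$.

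A $D\times d_1$ matrix $X$ has $N$ entries. Its entry at \emph{position} $(a,b,e)$ lies in row $(b,e)$ and column $a$, where $a,b,e$ index bases of $\HA,\HB,\Hanc$ starting from $0$. Let $X^\sharp$ be the $d_1d_2\times r$ matrix that has this entry in row $(b,a)$ and column $e$. The Choi operator of $\cE_V$ is
\[
C_{\cE_V}=\tr_{\mathrm{anc}}\kett V\bbra V=V^\sharp(V^\sharp)^\dag .
\]
The Choi trace distance of two channels is $\|C_\cE-C_\cF\|_1/d_1$. It is at most the diamond distance $\|\cE-\cF\|_\diamond=\max_\rho\|((\cE-\cF)\otimes\mathrm{id})(\rho)\|_1$. We therefore prove upper bounds for the diamond norm and lower bounds for the Choi trace norm. For isometries $V,W$, the identity $V\rho V^\dag-W\rho W^\dag=(V-W)\rho V^\dag+W\rho(V-W)^\dag$ gives
\begin{equation}\label{eq:diamond}
\|\cE_V-\cE_W\|_\diamond\le2\|V-\zeta W\|\qquad\text{whenever }|\zeta|=1 .
\end{equation}

\subsection{Auxiliary facts}

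\begin{fact}[{\cite[Theorem 7.15]{Wat18}}]\label{fact:sw}
An operator on $(\C^r)^{\otimes n}$ that commutes with $W^{\otimes n}$ for all $W\in\U_r$ is a linear combination of the operators $\perm(\pi)$.
\end{fact}

\begin{fact}[Weyl's formula, {\cite[Theorem 3.1]{Mec19}}]\label{fact:weyl}
The eigenvalues $z_1,\dots,z_d$ of a Haar random unitary, in random order, have density proportional to $\prod_{i<j}|z_i-z_j|^2$ on the torus.
\end{fact}

\begin{fact}\label{fact:norm}
Let $X$ be a random matrix with at most $p$ rows and at most $p$ columns. Suppose its entries are independent standard complex Gaussians, or else are independent uniform signs on a fixed set of positions and zero elsewhere. Then $\E\|X\|\le3\sqrt p$.
\end{fact}
\begin{proof}
A real standard Gaussian matrix $G$ of the same shape has $\E\|G\|\le2\sqrt p$~\cite[Theorem 7.3.1]{Ver18}. In the first case $X=(G+\mathrm iG')/\sqrt2$ for an independent copy $G'$. In the second, $X$ is $\sqrt{\pi/2}$ times the conditional expectation of $G$ given its signs on the fixed set, so Jensen's inequality applies.
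\end{proof}

\section{Local test of quantum channels}\label{sec:local}

Let $\HR\cong\HA$ be a reference system. An \emph{$n$-query probe} is a unit vector $\omega\in\Sym^n(\HA\otimes\HR)$. For an isometry $V$, put $\omega_V=(V\otimes I)^{\otimes n}\omega$. A measurement of $\omega_V$ is \emph{local} if it acts trivially on the $n$ ancillas. A local measurement can be performed with $n$ parallel queries to $\cE_V$.

\begin{theorem}\label{thm:local}
For every measurement there is a local measurement with the following property. For each $V$, its outcome distribution on $\omega_V$ equals that of the original measurement on $\omega_{(I\otimes W)V}$, averaged over Haar random $W\in\U_r$.
\end{theorem}

We first apply the theorem and then prove it.

\subsection{Upper bounds for channel tomography}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Lemmas~\ref{lem:classical} and~\ref{lem:heis} give a probe and a measurement that, for every $V$, turn $\omega_V$ into a channel within diamond distance $\eps$ of $\cE_V$ with probability at least $2/3$. They use $n=O(N/\eps^2)$ in general and $n=O(N/\eps)$ when $\tau=1$. Since $\cE_{(I\otimes W)V}=\cE_V$, the local measurement of Theorem~\ref{thm:local} has the same guarantee.
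\end{proof}

\subsection{Construction of the local measurement}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\cY=\HB\otimes\HR$. Every $\omega_V$ lies in $\cS=\Sym^n(\cY\otimes\Hanc)$, and the unitaries $(I_\cY\otimes W)^{\otimes n}$ preserve $\cS$. Compress the given POVM to $\cS$ and average it over conjugation by these unitaries. The result is a POVM on $\cS$ that has the required outcome distribution and commutes with the unitaries.

Let $\cA$ be the algebra of operators on $\cY^{\otimes n}$ that commute with all permutations. For $L\in\cA$, the operator $L\otimes I$ preserves $\cS$, and $h(L)=(L\otimes I)|_\cS$ is a unital $*$-homomorphism. We claim that each element $M$ of the averaged POVM lies in its image.

Extend $M$ by zero on $\cS^\perp$. By Fact~\ref{fact:sw}, $M=\sum_\pi M_\pi\otimes\perm(\pi)$ for some operators $M_\pi$ on $\cY^{\otimes n}$. On vectors in $\cS$, the operator $I\otimes\perm(\pi)$ acts as $\perm(\pi)^{-1}\otimes I$. Hence $L=\sum_\pi M_\pi\perm(\pi)^{-1}$ satisfies
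\[
(L\otimes I)\psi=M\psi\qquad\text{for all }\psi\in\cS .
\]
Since $\psi$ and $M\psi$ are symmetric, every conjugate $\perm(\pi)L\perm(\pi)^{-1}$ satisfies the same identity. So does the average of these conjugates, which lies in $\cA$. This proves the claim.

Like any finite-dimensional $*$-algebra of operators, $\cA$ is a direct sum of full matrix algebras. The ideal $\ker h$ is the sum of some of them. On the sum $\cA_1$ of the others, $h$ is a $*$-isomorphism onto $h(\cA)$. The preimages in $\cA_1$ of the POVM elements are therefore positive, and their total is a projection $Q$. Add $I-Q\in\ker h$ as an outcome that never occurs. This is the desired POVM on $\cY^{\otimes n}$.
\end{proof}

\begin{remark}\label{rem:sym}
Symmetry of the probe is no restriction. Given any input vector, attach the labels $1,\dots,n$ to its reference systems and take the uniform superposition over all permutations. After the queries, read the labels and undo the permutation. The proof above works for any $\HR$, so it yields~\cite[Theorem 1.5]{CGO26} for all parallel algorithms.
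\end{remark}

\section{Hardness of isometry discrimination}\label{sec:hard}

The following bound serves for both scalings.

\begin{theorem}\label{thm:hard}
Let $V_0$ be an isometry, $\eta>0$ and $\beta\in(0,1]$. Let $\cN$ be a finite set of isometries with $\frac23|\cN|\ge e^{\beta N}$ and $\|V_0^\dag V-I\|\le\eta$ for all $V\in\cN$. An algorithm that identifies each $V\in\cN$ with probability at least $2/3$ needs
\[
n\ge\frac{\beta^3N}{512\,\eta}
\]
queries, even if the queries are adaptive and coherent.
\end{theorem}

\begin{proof}
Purify the algorithm and defer its measurements. It then applies a POVM $\{P_V\}_{V\in\cN}$ to
\[
\psi(V)=U_n(V\otimes I)U_{n-1}\cdots U_1(V\otimes I)|0\rangle ,
\]
where the $U_j$ are fixed norm-preserving linear maps. This formula defines $\psi(X)$ for every $D\times d_1$ matrix $X$. It is a polynomial in the $N$ entries of $X$, and $\|\psi(X)\|\le\|X\|^n$. Expand
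\[
\psi(V_0+\Delta)=\sum_{k=0}^n\psi_k(\Delta),
\]
with $\psi_k$ homogeneous of degree $k$. The values of $\psi_k$ lie in the span of its coefficient vectors. Counting monomials, the projection $\Pi_k$ onto this span has rank at most $\binom{N+k-1}{k}$.

Let $V\in\cN$ and $\Delta=V-V_0$. Then $\|V_0^\dag\Delta\|\le\eta$. Also $V^\dag V=I$ gives $\Delta^\dag\Delta=-V_0^\dag\Delta-\Delta^\dag V_0$, so $\|\Delta\|^2\le2\eta$. On the circle $|z|=\lambda:=8/\beta$ we therefore have
\[
\|V_0+z\Delta\|^2\le1+2\lambda\eta+2\lambda^2\eta\le e^{4\lambda^2\eta}.
\]
Cauchy's estimate for the polynomial $\psi(V_0+z\Delta)=\sum_kz^k\psi_k(\Delta)$ now gives
\[
\|\psi_k(\Delta)\|\le b_k:=\lambda^{-k}e^{2\lambda^2\eta n}.
\]
It follows that
\[
\sum_{V\in\cN}\|P_V^{1/2}\psi_k(V-V_0)\|^2\le b_k^2\sum_{V\in\cN}\tr(P_V\Pi_k)=b_k^2\tr\Pi_k .
\]
Summing over $k$ with the triangle inequality in $\ell_2$, we obtain
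\[
e^{\beta N/2}\le\Big(\sum_{V\in\cN}\|P_V^{1/2}\psi(V)\|^2\Big)^{1/2}
\le\sum_{k\ge0}b_k\binom{N+k-1}{k}
=e^{2\lambda^2\eta n}\Big(1-\frac1\lambda\Big)^{-N}.
\]
The last factor is at most $e^{2N/\lambda}=e^{\beta N/4}$. Hence $2\lambda^2\eta n\ge\beta N/4$, as claimed.
\end{proof}

\section{Packing nets of quantum channels}\label{sec:pack}

In this section we assume $r\le d_1d_2/2$. Following~\cite{CGO26}, we speak of \emph{type I} when $\tau=1$ and of \emph{type II} when $\tau\ge1+c$. In type I we put $c=1$.

\begin{theorem}\label{thm:pack}
Let $0<\eps\le2\cdot10^{-9}c^2$ and $\delta=10^4\eps/c$. There are an isometry $V_0$ and a finite set $\cN$ of isometries such that:
\begin{enumerate}
\item[(a)] $\frac23|\cN|\ge e^{cN/160}$;
\item[(b)] for all $V\in\cN$, the norm $\|V_0^\dag V-I\|$ is at most $\delta$ in type I and at most $\delta^2$ in type II;
\item[(c)] distinct members of $\cN$ define channels at Choi trace distance greater than $2\eps$.
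\end{enumerate}
\end{theorem}

\subsection{Construction}

\paragraph{The center.}
Let $m=\max\{d_1,r\}$ and $s=\min\{d_1,r\}$, so that $m\le sd_2$. Take the $D\times d_1$ matrix with ones at the positions
\[
(a_t,b_t,e_t)=(t\bmod d_1,\ \lfloor t/s\rfloor,\ t\bmod r),\qquad 0\le t<m,
\]
and zeros elsewhere. Normalize its columns to obtain $V_0$, and let $K=V_0^\sharp$.

Each of the pairs $(b_t,e_t)$ and $(b_t,a_t)$ determines $t$. So $V_0$ and $K$ have at most one nonzero entry per row, and both have orthogonal columns. In particular $V_0$ is an isometry. Each column of $K$ has at least $\lfloor m/r\rfloor$ nonzero entries, whose squares are at least $1/\lceil m/d_1\rceil$. Whether $m=d_1$ or $m=r$, this gives
\begin{equation}\label{eq:K}
K^\dag K\ge\frac{d_1}{2r}\,I .
\end{equation}

\paragraph{The directions.}
We next choose a set $\Lambda$ of positions. A \emph{sign matrix} $X$ has entries $\pm1$ on $\Lambda$ and zeros elsewhere. Its \emph{direction} is $\Delta_X=X-V_0X^\dag V_0$. The choice will ensure that
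\begin{equation}\label{eq:Lambda}
|\Lambda|\ge cN/4,\qquad \Delta_X=X\text{ on }\Lambda,\qquad \Delta_X^\sharp\text{ vanishes on the nonzero rows of }K .
\end{equation}

\emph{Type I.} Identify $a$ with $(\lfloor a/r\rfloor,a\bmod r)$, so that $V_0=I$ and $\Delta_X=X-X^{\mathrm T}$. The nonzero rows of $K$ consist of the positions with $b=\lfloor a/r\rfloor$, which form the diagonal $r\times r$ blocks. Let $\Lambda$ be the set of positions below these blocks. Then $|\Lambda|=(1-1/d_2)N/2\ge N/4$, and \eqref{eq:Lambda} holds.

\emph{Type II.} Let $\Lambda$ consist of the positions $(a,b,e)$ for which row $(b,e)$ of $V_0$ and row $(b,a)$ of $K$ are both zero. Then $V_0^\dag X=0$ and $\Delta_X=X$, so only the size of $\Lambda$ needs checking. The count is symmetric in $a$ and $e$, so suppose $m=d_1$. The matrix $V_0$ has $N/m-m$ zero rows $(b,e)$, and all have $b\ge1$. For such $b$, at most $\min\{s,m-s\}\le m/2$ indices $t$ have $b_t=b$. This leaves at least $m/2$ choices of $a$. Therefore
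\[
|\Lambda|\ge\frac{N-m^2}{2}=\frac N2\Big(1-\max\Big\{\frac1\tau,\frac{r}{d_1d_2}\Big\}\Big)\ge\frac{cN}{4}.
\]

\subsection{Existence}

\begin{proof}[Proof of Theorem~\ref{thm:pack}]
\textbf{Item (a).}
Call a sign matrix $X$ \emph{good} if
\[
\|X\|\le12\sqrt D\qquad\text{and}\qquad\|\Delta_X^\sharp\|\le24\sqrt{d_1d_2}.
\]
For uniformly random $X$, apply Fact~\ref{fact:norm} to $X$, to $X^\sharp$ and, in type I, to $(X^{\mathrm T})^\sharp$. By Markov's inequality each condition fails with probability at most $1/4$. So at least half of the sign matrices are good.

If $X$ is good, so is $-X$. Extend such a pair to a maximal family of good matrices in which any two differ in at least $|\Lambda|/4$ positions. For each $X$ in the family, set
\[
H_X=\frac{XV_0^\dag-V_0X^\dag}{24\sqrt D},\qquad V_X=e^{\delta H_X}V_0 .
\]
The matrix $H_X$ is anti-Hermitian with $\|H_X\|\le1$, so $V_X$ is an isometry. Let $\cN$ be the set of the $V_X$, which are distinct by the proof of (c) below.

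By Hoeffding's inequality, a Hamming ball of radius $|\Lambda|/4$ contains at most a fraction $e^{-|\Lambda|/8}$ of the sign matrices. The balls around a maximal family cover all good matrices, so $|\cN|\ge\max\{2,\frac12e^{|\Lambda|/8}\}$. Since $(4/3)^4>3$,
\[
\big(\tfrac23|\cN|\big)^5\ge\big(\tfrac43\big)^4\cdot\tfrac13e^{|\Lambda|/8}\ge e^{cN/32}.
\]

\textbf{Item (b).}
We have $\|e^{\delta H_X}-I\|\le\delta$, which settles type I. In type II, $V_0^\dag H_XV_0=0$, and $\|e^{\delta H_X}-I-\delta H_X\|\le\delta^2$.

\textbf{Item (c).}
Regard $\kett{V_X}\bbra{V_X}$ as a function of $\delta$. Its second derivative is its double commutator with $H_X\otimes I$, which has trace norm at most $4d_1$. Also $H_XV_0=\Delta_X/(24\sqrt D)$. For distinct $X,Y$ in the family, put $Z=\Delta_X^\sharp-\Delta_Y^\sharp$. Taylor's theorem and a partial trace give
\[
\|C_{\cE_{V_X}}-C_{\cE_{V_Y}}\|_1\ge\frac{\delta}{24\sqrt D}\,\|ZK^\dag+KZ^\dag\|_1-4\delta^2d_1 .
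\]
By \eqref{eq:Lambda}, no row is nonzero in both $Z$ and $K$. Hence $ZK^\dag$ and $KZ^\dag$ occupy opposite off-diagonal blocks, and their trace norms add. Moreover, $Z$ has at least $|\Lambda|/4$ entries equal to $\pm2$, so $\|Z\|_F^2\ge cN/4$. Using \eqref{eq:K} and the goodness of $X$ and $Y$,
\[
\|ZK^\dag+KZ^\dag\|_1=2\|ZK^\dag\|_1\ge\sqrt{\frac{2d_1}{r}}\,\|Z\|_1,
\qquad
\|Z\|_1\ge\frac{\|Z\|_F^2}{\|Z\|}\ge\frac{cN}{192\sqrt{d_1d_2}} .
\]
The dimensions cancel, and we are left with
\[
\frac1{d_1}\|C_{\cE_{V_X}}-C_{\cE_{V_Y}}\|_1\ge\frac{\sqrt2\,c\delta}{4608}-4\delta^2\ge3\eps-0.8\eps>2\eps.\qedhere
\]
\end{proof}

\section{Query lower bounds}\label{sec:lower}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
If $r>d_1d_2/2$, which cannot happen when $\tau=1$, restrict the problem to Kraus rank at most $r'=\lfloor d_1d_2/2\rfloor$. Since $r'\ge r/3$ and $r'\ge d_1$, this costs a constant factor and leaves a dilation rate of at least $2$. So we may assume $r\le d_1d_2/2$ and take $\cN$ from Theorem~\ref{thm:pack}.

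A query to $V$ simulates a query to $\cE_V$. By item (c), tomography to error $\eps$ identifies $V\in\cN$. Theorem~\ref{thm:hard} with $\beta=c/160$ therefore gives $n=\Omega(c^3N/\eta)$. In type I we have $\eta=10^4\eps$, so $n=\Omega(N/\eps)$. In type II we have $\eta=10^8\eps^2/c^2$, so $n=\Omega(c^5N/\eps^2)$.
\end{proof}

\begin{remark}[Near-boundary regime]\label{rem:near}
This remark is not needed for Theorem~\ref{thm:main}. It recovers the lower bounds of~\cite[Theorem 1.7]{CGO26}. Let $1<\tau<4/3$ and $\alpha=D-d_1$, and let $\eps$ be below a small absolute constant.

Here $r<2d_1/3$, and $V_0$ is the identity stacked on $\alpha$ zero rows. Choose $\Lambda$ as in type I within the top square. Then $|\Lambda|\ge d_1(d_1-r)/2\ge N/8$, and the type I proof with $c=1/2$ gives $\Omega(d_1^2/\eps)$ in both norms.

Next put $r'=\min\{r,\alpha\}$, $d_2'=\lceil2\alpha/r'\rceil\le d_2$ and $d_1'=r'd_2'-\alpha\in[\alpha,2\alpha)$. Take the type II packing for these parameters, with $c=1/2$. Extend its center and its members by one fixed unitary from the other $d_1-d_1'$ input coordinates onto the complement of $\C^{d_2'}\otimes\C^{r'}$. This preserves item (b) and the separation in diamond norm. Only $r'd_1'd_2'\ge2\alpha^2$ entries vary, so this number replaces $N$ in the proof of Theorem~\ref{thm:hard}. We get $\Omega((\tau-1)^2d_1^2/\eps^2)$ for the diamond norm. Since $\|\cE-\cF\|_\diamond\le\|C_\cE-C_\cF\|_1$, the bound $\Omega((\tau-1)^2/\eps^2)$ for the Choi trace norm follows when $d_1\eps$ is small. Otherwise it follows from $\Omega(d_1^2/\eps)$.

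The Choi trace norm upper bound in that theorem follows as in~\cite{CGO26}, from Remark~\ref{rem:sym} and the isometry estimator of~\cite{YMM25}. We do not reprove that estimator.
\end{remark}

\section{Isometry channel tomography}\label{sec:iso}

It remains to supply the two procedures used in Section~\ref{sec:local}. Their measurements may act on the ancillas.

\subsection{Classical scaling}

\begin{lemma}[cf.~\cite{MB25}]\label{lem:classical}
For $n=\lfloor48^2N/\eps^2\rfloor$ there are an $n$-query probe $\omega$ and a measurement that, on $\omega_V$, returns a channel within diamond distance $\eps$ of $\cE_V$ with probability at least $2/3$, for every isometry $V$.
\end{lemma}

\begin{proof}
Use $n$ maximally entangled pairs, so that $\omega_V=(\kett V/\sqrt{d_1})^{\otimes n}$. Let $\gamma$ be the standard complex Gaussian measure on $D\times d_1$ matrices. Wick's formula says that $\int(\kett G\bbra G)^{\otimes n}\gamma(\mathrm dG)=\sum_\pi\perm(\pi)$. Hence $(\kett G\bbra G)^{\otimes n}\gamma(\mathrm dG)/n!$ is a POVM on $\Sym^n(\C^N)$. Measure it, and return $\cE_{\widehat V}$ for $\widehat V=G(G^\dag G)^{-1/2}$.

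Write $G=\xi V/\sqrt{d_1}+G_\perp$ with $\tr(V^\dag G_\perp)=0$. Under $\gamma$ the two summands are independent and centered. The outcome has law $|\xi|^{2n}\gamma(\mathrm dG)/n!$, so only the law of $\xi$ changes. Thus $\E\|G_\perp\|\le3\sqrt D$, by Jensen's inequality and Fact~\ref{fact:norm}. The variable $|\xi|^2$ has density $t^ne^{-t}/n!$, with mean and variance $n+1$.

Put $\widetilde G=\sqrt{d_1/(n+1)}\,G$ and $x=\|\widetilde G-\zeta V\|$, where $\zeta=\xi/|\xi|$. Since $|\sqrt t-1|\le|t-1|$,
\[
\E x\le\E\Big|\frac{|\xi|^2}{n+1}-1\Big|+3\sqrt{\frac{N}{n+1}}\le4\sqrt{\frac N{n+1}}\le\frac\eps{12}.
\]
The singular values of $\widetilde G$ are within $x$ of $1$. So $\|\widehat V-\widetilde G\|\le x$ and $\|\widehat V-\zeta V\|\le2x$. By \eqref{eq:diamond} the expected diamond error is at most $\eps/3$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Heisenberg scaling}\label{sec:heis}

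Now let $\tau=1$ and $d=d_1=D$. The isometries are the unitaries in $\U_d$, and $N=d^2$.

\begin{lemma}[cf.~\cite{CDS05}]\label{lem:cov}
Let $f$ be a homogeneous polynomial of degree $n$ in the entries of a $d\times d$ matrix, with $\int_{\U_d}|f|^2=1$. There are an $n$-query probe $\omega$ and a measurement whose outcome $W\in\U_d$ on $\omega_U$ has density $|f(WU)|^2$, for every $U\in\U_d$.
\end{lemma}

\begin{proof}
Define $F_U\in L^2(\U_d)$ by $F_U(W)=f(WU)$. The inner product $\langle F_I,F_U\rangle$ is a linear function of $U^{\otimes n}$. So it equals $\tr(\sigma U^{\otimes n})$ for some $\sigma$ in the $*$-algebra $\cB=\operatorname{span}\{U^{\otimes n}:U\in\U_d\}$. By invariance of the Haar measure,
\[
\langle F_U,F_{U'}\rangle=\tr\big(\sigma\,(U^\dag U')^{\otimes n}\big).
\]
For $X=\sum_jc_jU_j^{\otimes n}\in\cB$ this gives $\tr(\sigma X^\dag X)=\|\sum_jc_jF_{U_j}\|^2\ge0$. As $\sigma$ itself lies in $\cB$, it is positive semidefinite. It also has trace $1$ and commutes with permutations, so $\omega=\kett{\sqrt\sigma}$ is a probe.

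The vectors $\omega_U=\kett{U^{\otimes n}\sqrt\sigma}$ have the same inner products as the functions $F_U$. Hence $\omega_U\mapsto F_U$ extends to a norm-preserving linear map on their span. Apply this map and measure the position $W$.
\end{proof}

\begin{lemma}\label{lem:heis}
For some $n\le85d^2/\eps$ there are an $n$-query probe $\omega$ and a measurement that, on $\omega_U$, returns a channel within diamond distance $\eps$ of $\cE_U$ with probability at least $2/3$, for every $U\in\U_d$.
\end{lemma}

\begin{proof}
Let $q=\lceil18\pi/\eps\rceil$. For a matrix $T$ with eigenvalues $z_1,\dots,z_d$, define
\[
f(T)=\prod_{j}\Big(\frac{1-z_j^q}{1-z_j}\Big)^{d}\ \prod_{i<j}\frac{z_i^q-z_j^q}{z_i-z_j}.
\]
This is a nonzero symmetric polynomial in the eigenvalues, and hence a polynomial in the entries of $T$. Its degree is at most $\frac32d^2(q-1)\le85d^2/\eps$.

Draw $T\in\U_d$ with density proportional to $|f|^2$. By Fact~\ref{fact:weyl}, its eigenvalues have density proportional to
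\[
\Big(\prod_j|1-z_j^q|^{2d}\prod_{i<j}|z_i^q-z_j^q|^2\Big)\cdot\prod_j|1-z_j|^{-2d}.
\]
Condition on $z_1^q,\dots,z_d^q$, which fixes the factor in parentheses. The $z_j$ are then independent. Each ranges over $q$ equally spaced points $z$ of the unit circle, with probabilities proportional to $|1-z|^{-2d}$.

Number these points $\ell=0,\dots,q-1$ by increasing distance from $1$. The angle between point $\ell$ and $1$ lies in $[\pi\ell/q,\pi(\ell+1)/q]$, so their distance lies in $[2\ell/q,\pi(\ell+1)/q]$. Comparing with point $0$, we see that point $\ell\ge1$ has probability at most $(\pi/(2\ell))^{2d}$. Since $dx^d\le x$ for $0\le x\le1/2$, the probability that some eigenvalue has $\ell\ge9$ is at most
\[
\sum_{\ell\ge9}d\Big(\frac{\pi}{2\ell}\Big)^{2d}\le\sum_{\ell\ge9}\Big(\frac\pi{2\ell}\Big)^2\le\frac{\pi^2}{32}<\frac13 .
\]
Otherwise $\|T-I\|\le9\pi/q\le\eps/2$.

It remains to make $f$ homogeneous. Let $\cG$ be the set of unitaries within distance $\eps/2$ of $\zeta I$ for some phase $\zeta$. We have shown that $\int_\cG|f|^2>\frac23\int_{\U_d}|f|^2$. Both domains are invariant under multiplication by a phase, so the homogeneous components of $f$ are orthogonal on both. Some component $f_n$ therefore satisfies the same inequality.

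Normalize $f_n$, apply Lemma~\ref{lem:cov}, and return $\cE_{W^\dag}$. With probability at least $2/3$ we have $WU\in\cG$, that is, $\|U-\zeta W^\dag\|\le\eps/2$ for some phase $\zeta$. By \eqref{eq:diamond}, the diamond error is then at most $\eps$.
\end{proof}

\end{document}
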